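# Neural transport with constant controls: the width needed for nondegenerate densities in dimension $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transport of probability measures by autonomous ReLU neural ODEs in $\mathbb R^d$, $d\ge3$, with no switches, no additional state variables and no bound on the weights. Consider the densities on the unit cube with values in $[1/M,M]$, $M\ge 2$, and Lipschitz constant at most $\Lambda\in[2,\infty]$. For fixed $d$ and $M$, we prove that the least width that steers each of them to within Wasserstein distance $\varepsilon$ of any other is of order $\log\min\{\Lambda,1/\varepsilon\}$. In particular, when $\Lambda<\infty$, a single width $O(d+M\log(M\Lambda))$ serves for every accuracy. No finite width does so for an explicit target that is Hölder continuous of every exponent below one.

When the target is uniform, $O(d)$ neurons suffice, and one sequence of controls works for all absolutely continuous initial measures supported in a given bounded set. In the plane, no such sequence of bounded width exists.

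**Keywords:** Neural ODEs, Width, Autonomous flows, Transport equation, Wasserstein distance.

## 1. Introduction

A shallow neural ODE of width $p\ge1$ is the system

$$\dot x=V(x)=\sum_{i=1}^p w_i\,\sigma(a_i\cdot x+b_i),\qquad \sigma(t)=\max\{t,0\},\tag{1.1}$$

with constant controls $(w_i,a_i,b_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. Its flow $\Phi_t$ gives the solution $\mu(t)=\Phi_{t\#}\mu_0$ of the neural transport equation

$$\partial_t\mu+\operatorname{div}(V\mu)=0,\qquad \mu(0)=\mu_0.\tag{1.2}$$

Álvarez-López, Hadj Slimane and Zuazua [1] allowed the controls to switch $L$ times. They drove any compactly supported, absolutely continuous measure to within $W_1$-distance $\varepsilon$ of the uniform measure on the cube, with $L=O(1+(p\varepsilon^d)^{-1})$. Their construction always switches, and their third open question asks what constant controls can do. If depth and width were simply interchangeable, the answer would be a width of order $\varepsilon^{-d}$.

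For switching controls, approximate controllability is well developed [2, 3, 4]. Geshkovski and Ruiz-Balet [5] need $O(\varepsilon^{-2})$ switches when the transport map has Sobolev regularity above $d/2+2$. Controls in which only the biases depend on time are studied in [6, 7]. For constant controls, Liu, Lü and Zuazua [8] proved exact interpolation of finite datasets. Autonomous transport [9] and autonomous mixing [10] have also been obtained with fields that are not constrained to be networks.

We answer the question of [1] for $d\ge3$. For the uniform target, the width is of order $d$, whatever the accuracy. For densities on the cube that are bounded above and below, we determine its order of growth. It is logarithmic in $1/\varepsilon$, and it stops growing once $1/\varepsilon$ exceeds the Lipschitz constant of the densities.

The main difficulty is that $\Phi_T$ commutes with every $\Phi_t$. The mass on an orbit therefore travels as a *packet* whose profile, measured in time, never changes. The target has to be assembled from translates of these packets. A packet that starts on a fast orbit becomes short on a slow one, so a hierarchy of speeds provides short packets. We show that logarithmically many speeds are both sufficient and necessary, and that Lipschitz targets can be assembled exactly.

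Several tools are borrowed. Storing a table in one real parameter through Kronecker's theorem is the mechanism of superexpressive networks [11, 12]. Fixed-size approximation by continuous-depth networks, with an enlarged state and affine input and output maps, appears in [13]. Performing a computation through the return map of a flow goes back at least to Moore [14].

### 1.1. Roadmap

Section 2.1 states the upper bounds and Section 2.2 the lower bounds. Section 3 discusses them and lists open questions. All proofs are in Section 4.

### 1.2. Notation

- Superscripts denote coordinates, and $\{t\}=t-\lfloor t\rfloor$.
- $Q=[0,1]^d$, and $\mu_Q$ is the uniform measure on $Q$.
- $\mathcal P^c_{ac}(\mathbb R^d)$ is the set of compactly supported, absolutely continuous probability measures. We identify them with their densities.
- $W_q$ is the Wasserstein distance. The exponent $q\in[1,\infty)$ and the time $T>0$ are fixed.
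- $\mathcal D(M,\Lambda)$ is the set of probability densities on $Q$ with values in $[1/M,M]$ and Lipschitz constant at most $\Lambda$. For $\Lambda=\infty$ only measurability is required.
- $C$ denotes absolute constants, except in Sections 4.5 and 4.6.

## 2. Main results

**Problem-Definition.** Given $\mu_0,\mu_*\in\mathcal P^c_{ac}(\mathbb R^d)$ and $\varepsilon>0$, find the least $p$ for which
$$E_p(\mu_0,\mu_*):=\inf W_q(\Phi_{T\#}\mu_0,\mu_*)<\varepsilon,$$
where the infimum runs over all constant controls of width $p$.

Rescaling the $w_i$ shows that $E_p$ does not depend on $T$.

### 2.1. Transport with constant controls

We begin with the target considered in [1].

**Theorem 1.** *Let $d\ge3$ and $R>0$. There is a sequence of constant controls of width at most $Cd$ whose flows satisfy*
$$W_q(\Phi^n_{T\#}\mu_0,\mu_Q)\longrightarrow0$$
*for every $\mu_0\in\mathcal P^c_{ac}(\mathbb R^d)$ supported in $[-R,R]^d$. The sequence does not depend on $\mu_0$.*

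*Remark 1.* The order $d$ is optimal. If $p<d$, some unit vector $e$ is orthogonal to all the $w_i$, and $e\cdot x$ is conserved. A measure concentrated in a small ball then cannot approach $\mu_Q$.

For any target bounded below on the cube, the error decays exponentially in the width.

**Theorem 2.** *Let $d\ge3$, $M\ge2$, $\varepsilon\in(0,1]$ and $\mu_0\in\mathcal P^c_{ac}(\mathbb R^d)$. Let $\rho_*\ge1/M$ be a probability density on $Q$. Then*
$$E_p(\mu_0,\rho_*)<\varepsilon\qquad\text{whenever}\quad p\ge C\big(d+qM\log(2/\varepsilon)\big).$$

Our main result removes the dependence on $\varepsilon$ for Lipschitz densities.

**Theorem 3.** *Let $d\ge3$, $M\ge2$, $1\le\Lambda<\infty$ and $\rho_0,\rho_*\in\mathcal D(M,\Lambda)$. Then*
$$E_p(\rho_0,\rho_*)=0\qquad\text{whenever}\quad p\ge C\big(d+M\log(M\Lambda)\big).$$

*Remark 2.* We do not claim that the infimum is attained. The weights depend on the accuracy, and we do not bound their size or precision.

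### 2.2. Optimality

The next bound holds however large the weights are.

**Theorem 4.** *For every $d\ge1$ there is $c_d>0$ with the following property. For an integer $n\ge2$, let*
$$\rho_n(x)=1+\frac1{2d}\sum_{k=1}^d\sin(2\pi n^4x^{(k)}),\qquad x\in Q.$$
*If $E_p(\mu_Q,\rho_n)<n^{-5}$, then $p\ge c_d\log n$.*

**Corollary 5.** *Let $d\ge3$, $M\ge2$, $\Lambda\in[2,\infty]$ and $\varepsilon\in(0,1/2]$. Let $p_*$ be the least $p$ such that $E_p(\rho_0,\rho_*)<\varepsilon$ for all $\rho_0,\rho_*\in\mathcal D(M,\Lambda)$. Then*
$$p_*\asymp\log\min\{\Lambda,1/\varepsilon\},$$
*with constants depending only on $d$, $M$ and $q$.*

Lipschitz continuity cannot be replaced by Hölder continuity in Theorem 3.

**Proposition 6.** *Let $d\ge1$. The density*
$$\rho_*(x)=1+\frac1{4d}\sum_{j\ge1}j2^{-j}\sum_{k=1}^d\sin(2^{j+1}\pi x^{(k)}),\qquad x\in Q,$$
*takes values in $[1/2,3/2]$ and is Hölder continuous of every exponent below one. It satisfies $E_p(\mu_Q,\rho_*)>0$ for every $p$.*

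Finally, Theorem 1 does not extend to the plane.

**Proposition 7.** *If $d=2$, no sequence of constant controls of bounded width drives every absolutely continuous probability measure on $Q$ to $\mu_Q$.*

## 3. Discussion

### 3.1. Conclusions

When complexity is measured by the number of parameters, as in [1], transport to the uniform measure in dimension $d\ge3$ needs no switches and $O(d^2)$ parameters at every accuracy. For the other targets treated here, $O(d)$ neurons route the packets, and the remaining neurons only create different speeds. Theorem 4 shows that large weights cannot replace these additional neurons.

### 3.2. Open questions

**1. The plane.** Proposition 7 concerns controls that are independent of $\mu_0$. We do not know whether Theorems 2 and 3 hold for $d=2$.

**2. Size of the weights.** It remains to find the best accuracy when both the width and the weights are bounded.

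**3. A single field.** Is there one field of the form (1.1) whose flow preserves $\mu_Q$ and is mixing? Theorem 1 only provides a sequence of fields.

## 4. Proofs

### 4.1. Basic dynamics

Write the points of $\mathbb R^{m+1}$ as $(y,z)$, and set $u=y^{(1)}$. A field is *upward* where it is a positive multiple of $e_z$.

Let $Y\subset\mathbb R^m$ be compact and $\varphi:Y\to\mathbb R^m$ continuous. A Lipschitz field $F$ is a *shortcut from level $z_0$ to level $z_1$ with map $\varphi$* if, for some $\delta>0$ and some neighborhood $O$ of $Y\cup\varphi(Y)$:

- $F=h(z)e_z$ with $h>0$ on the layers $O\times(z_0,z_0+2\delta]$ and $O\times[z_1-2\delta,z_1)$;
- the flow of $F$ carries $(y,z_0+\delta)$ to $(\varphi(y),z_1-\delta)$ in a time that is bounded on $Y$.

**Lemma 8.** *Let $F$ be such a shortcut. Let $U$ be a Lipschitz field that is upward on both layers, including the levels $z_0$ and $z_1$. As $\gamma\to\infty$, the flow of $U+\gamma F$ carries $(y,z_0)$ to $(\varphi(y)+o(1),z_1)$ in time $o(1)$, staying within $o(1)$ of the path of $F$. These estimates are uniform on $Y$.*

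*Proof.* In the layers the motion is vertical. It takes time at most $\int dz/(c+\gamma h(z))$ for some $c>0$, and this tends to zero. Between the layers, rescale time and apply Grönwall's inequality to $F+U/\gamma$. ∎

**The return field.** For $Z,c>0$, set $\chi(z)=\min\{\sigma(|z|-Z),1\}$ and
$$F=\big(\sigma(z-Z-1)-\sigma(-z-Z-1)\big)e_u+\big(\chi(z)-\sigma(u-c)\big)e_z.\tag{4.1}$$
This field has seven neurons and vanishes on $\{u\le c,\ |z|\le Z\}$. For any compact $Y\subset\{u<c\}$, it is a shortcut from $Z$ to $-Z$ whose map is the identity.

Indeed, for $|z|>Z+1$ we have $\ddot u=1-\sigma(u-c)$. A point leaving level $Z+1$ at $u_0<c$ performs half an oscillation. It returns to that level at the value $u_1>c+2$ given by $u_1-(u_1-c)^2/2=u_0$. It then descends vertically to level $-Z-1$, performs the other half of the oscillation, and rises at $u=u_0$.

**Two twist maps.** Take $m=1$, and let $(s(u),\beta(u))$ be $(u,1)$ or $(1,u)$. For large $Z$ and $c$, consider
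$$\big(\sigma(s(u))+\gamma\sigma(-z)+\gamma\sigma(z-\beta(u))\big)e_z+\gamma'F.$$
Let $\gamma'\to\infty$ and then $\gamma\to\infty$. A point with $u>0$ rises through $0<z<\beta(u)$ at speed $s(u)$. By Lemma 8, it returns from the top to the bottom in vanishing time. Hence, for each $t>0$, the maps
$$(u,z)\mapsto(u,\{z+tu\}),\qquad 0<z<1,\tag{4.2}$$
$$(u,z)\mapsto(u,\,u\{(z+t)/u\}),\qquad 0<z<u,\tag{4.3}$$
are limits of flows with ten neurons. The convergence is uniform on compact sets on which $u>0$ and the fractional part does not vanish.

**Programs.** A *program* on $\mathbb R^m$ is a composition of time-one maps of fields of the form (1.1). Its *size* is its total number of neurons. A map *has size $N$* on a compact set $K$ if it is a uniform limit on $K$ of programs of size at most $N$.

This property is preserved by uniform limits. If $f$ has size $N$ on $K$ and $g$ has size $N'$ on $f(K)$, then $g\circ f$ has size $N+N'$ on $K$: approximate $g$ first, and then $f$.

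An affine map of two coordinates with positive determinant is a composition of three affine flows. By passing to the limit, every affine map of two coordinates with nonnegative determinant has size $C$.

The next lemma adapts the encoding of [11, 12] to flows.

**Lemma 9.** *Let $m\ge2$, and let $K$ be a compact subset of the union of the open cells of a cubic grid. Every map $g:K\to\mathbb R^m$ that is constant on each cell has size $Cm$ on $K$.*

*If moreover $K\subset Y=[-R,R]^m$ and $g(K)\subset(1-R,R-1)^m$, the approximating programs can be chosen to map $Y$ into its interior, with all trajectories from $Y$ staying in $Y$.*

*Proof.* After coordinatewise affine maps, we may assume that the grid is the integer grid, that $K\subset(1,\infty)^m$, and that the value $g_j$ on the $j$-th cell lies in $(0,1)^m$. By density, we may also assume that the numbers $g_j^{(m)}$ are linearly independent over $\mathbb Q$.

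**Step 1: Encoding.** Suppose two coordinates $u>1$ and $z>0$ range over compact sets of nonintegers. For a large integer $H$, two affine maps and (4.2) give
$$(u,z)\mapsto(u,z/H)\mapsto(u,\{u\}+z/H)\mapsto(H\lfloor u\rfloor-z,\ 1/2).$$
The new first coordinate is again a noninteger larger than one. Its integer part is an injective function of $(\lfloor u\rfloor,\lfloor z\rfloor)$.

Apply this with $u=y^{(1)}$ and $z=y^{(2)},\dots,y^{(m)}$, and then once more with $z=y^{(2)}$. The part of $K$ in the $j$-th cell is sent to $(n_j,\frac12,\dots,\frac12)$, where the $n_j$ are distinct positive rationals.

**Step 2: Decoding.** Add $\pi$ to the first coordinate. Since $\pi$ is transcendental, the numbers $1/(n_j+\pi)$ are linearly independent over $\mathbb Q$. Kronecker's theorem states that a half-line with rationally independent direction coordinates is dense in the torus. A limit of maps (4.3) therefore writes $g_j^{(m)}$ into the last coordinate, simultaneously for all $j$.

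For each $k<m$, reset $y^{(k)}$ to $1/2$ and use (4.2) with $(u,z)=(y^{(m)},y^{(k)})$. By Kronecker's theorem again, a limit of these maps writes $g_j^{(k)}$. The total size is at most $Cm$.

**Step 3: Confinement.** Append to an approximating program the flow, for a long time, of
$$\sum_{k=1}^m\big(\sigma(1-R-y^{(k)})-\sigma(y^{(k)}-R+1)\big)e_k.$$
This fixes $[1-R,R-1]^m$ and brings the image of $Y$ into the interior of $Y$. Finally, contract by a small factor, run the rescaled program, and expand back. The map is unchanged, and all trajectories now stay in $Y$. This step adds $6m$ neurons. ∎

Using $z$ as time turns a program into one autonomous field.

**Lemma 10.** *Let $\varphi$ be a program of size $N$ whose trajectories from $Y=[-R,R]^m$ stay in $Y$, and let $z_0<z_1$. There is a shortcut $G$ from $z_0$ to $z_1$, with at most $7N+4$ neurons, whose map is arbitrarily close to $\varphi$ on $Y$. Its paths stay in $2Y\times[z_0,z_1]$, and it vanishes on $2Y\times(\mathbb R\setminus(z_0,z_1))$.*

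*Proof.* Let the successive fields of the program be $f_j=\sum_iw_{ji}\sigma(l_{ji}(y))$, $j=1,\dots,n$, with $l_{ji}$ affine. Choose $E>1+\max_{2Y}|l_{ji}|$ for all $j,i$. The function
$$H(t)=\sigma(t)-2\sigma(t-E)+\sigma(t-2E)$$
equals $\sigma(t)$ for $t\le E$ and vanishes outside $[0,2E]$. Put
$$G(y,z)=\sum_{j,i}w_{ji}H\big(l_{ji}(y)+z-4Ej\big)+h(z)e_z .$$
For $y\in2Y$, the $j$-th group of terms vanishes unless $-E<z-4Ej<3E$. For small $\zeta>0$, the horizontal part of $G$ is thus $f_j(y)+O(\zeta)$ on $4Ej\le z\le4Ej+\zeta$.

Choose $h$ continuous and piecewise linear, with support $[0,4E(n+2)]$. Let it equal $\zeta$ on these $n$ short intervals and $1/\zeta$ outside their $\zeta^3$-neighborhoods, except that it tapers to zero on a unit interval at each end of its support.

Each short interval is crossed in time one. The rest, apart from the two tapers where the motion is vertical, is crossed in time $O(\zeta)$. By Grönwall's inequality, the horizontal paths converge to those of the program as $\zeta\to0$. An affine change of $z$ gives the required levels. ∎

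### 4.2. Rearranging packets, and proof of Theorem 1

Fields of width $p$ are invariant under affine changes of variables. In Sections 4.2–4.4 we set $m=d-1\ge2$ and use the volume-preserving coordinates
$$y=(x^{(1)}+x^{(2)},x^{(3)},\dots,x^{(d)}),\qquad z=x^{(1)}.$$
For $y\in[0,2]\times[0,1]^{d-2}$, the vertical line over $y$ meets $Q$ in the *chord*
$$I(u)=[\alpha(u),\beta(u)],\qquad\alpha(u)=\max\{0,u-1\},\quad\beta(u)=\min\{u,1\}.$$
Its length is $\ell(u)=\min\{u,2-u\}\le1$. We set $I(u)=\emptyset$ for $u\notin[0,2]$.

Fix a positive step function $s(u)$, the *speed*, and define the exit time
$$\tau(x)=\frac{|[z,\infty)\cap I(u)|}{s(u)}.$$
For $x'=(y',z')\in Q$, regard $I(u')$ as a circle by identifying its endpoints, and put
$$\Xi(x,x')=\big(y',\ z'-s(u')\tau(x)\big),$$
with the subtraction performed on that circle. Thus $\Xi(\cdot,x')$ lays a vertical line of mass along the chord of $x'$, behind $x'$.

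Let $\bar\mu_0$ be the $y$-marginal of $\mu_0$. The conditional measures $\mu_0^y$ are the *packets*. A *placement* is a finite positive measure $\Pi$ on $\mathbb R^m\times Q$ whose first marginal is absolutely continuous with respect to $\bar\mu_0$. We call this marginal its *consumption*. Its *output* is
$$\int\Xi(\cdot,x')_\#\mu_0^y\;d\Pi(y,x').$$
Consumption and output are additive in $\Pi$ and have equal mass.

**Proposition 11.** *Let $\mu_0\in\mathcal P^c_{ac}(\mathbb R^d)$, let $s$ have $J$ jumps, and let $\nu$ be a probability density on $Q$. Suppose that some placement consumes at most $\bar\mu_0$, and that $\nu$ minus its output is a nonnegative density that is constant on each chord. Then $E_p(\mu_0,\nu)=0$ for $p\ge Cd+2J$.*

*Proof.* Take $R\ge4$ such that $\mu_0$ is supported in $Y\times[-R,R]$, where $Y=[-R,R]^m$. Let $\xi:Y\to\operatorname{int}Q$ be constant on the cells of a grid, with values $x_j'$ such that no $u_j'$ is a jump of $s$. In Steps 1–3 we show that
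$$X_\xi(x)=\Xi(x,\xi(y))$$
is a limit in measure on $Y\times[-R,R]$ of flow maps of width $Cd+2J$, bounded in terms of $R$ and $d$ only.

**Step 1: The itinerary.** Choose integers $n_j$ with $n_j\ell(u_j')/s(u_j')\ge\sup\tau$. Then choose $T_*$ so large that all the numbers
$$\theta_j=T_*-\frac{z_j'-\alpha(u_j')+n_j\ell(u_j')}{s(u_j')}$$
are positive. Near $u=0$, the crossing time $\ell(u)/s(u)$ of a chord takes every small positive value. For each $j$ we can therefore choose a finite chain of *waiting lines* whose crossing times add up to $\theta_j$. By varying $y^{(2)}$, we make them distinct from one another and from all the $y_j'$. Call the base points of the waiting lines, together with the $y_j'$, *special*.

Take a fine grid in which the special points lie in distinct open cells. Let $K\subset Y$ consist of small closed balls around the special points, and of compact subsets of the other open cells on which $\xi$ is constant. We choose $K$ to avoid the jumps of $s$, with $|Y\setminus K|$ as small as we wish.

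Define $g$ on $K$ as follows:

- a nonspecial cell with $\xi=x_j'$ goes to the first line of the $j$-th chain;
- the ball around a waiting line goes to the next line of its chain, and the last one goes to $y_j'$;
- the ball around $y_j'$ goes to $y_j'$.

**Step 2: The field.** Put $Z=R+2$. Lemmas 9 and 10 give a shortcut $G$ from $R+1$ to $Z$ with $Cd$ neurons. Its map sends $Y$ into its interior and is arbitrarily close to $g$ on $K$. Let $F$ be (4.1) with $c=2R+1$. Let $\tilde s(u)>0$ be a function with $2J+1$ neurons that equals $s$ on $K$. Set
$$V=\Big(\tilde s(u)+\gamma_1\big[\sigma(-z)+\sigma(u-1-z)+\sigma(z-u)+\sigma(z-1)\big]\Big)e_z+\gamma_2G+\gamma_3F,$$
and choose $\gamma_1$, $\gamma_2$, $\gamma_3$ large, in that order.

On $Y\times[-Z,R+1]$ the motion is vertical. The speed is $\tilde s(u)$ when $z\in I(u)$, and the rest of the line is crossed in time $O(\gamma_1^{-1}\log\gamma_1)$. Apply Lemma 8 to $G$ and then to $F$. A point that reaches level $R+1$ over $Y$ returns in vanishing time to level $-Z$, again over $Y$. If it was over $y\in K$, it returns arbitrarily close to $g(y)$. In particular, all trajectories from $Y\times[-R,R]$ remain in a bounded set that depends only on $R$ and $d$.

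**Step 3: The position at time $T_*$.** Let $y$ lie in the nonspecial part of $K$, with $\xi(y)=x_j'$. Up to arbitrarily small errors, the point $x$ leaves its line at time $\tau(x)$ and spends time $\theta_j$ on the waiting lines. It then circulates on the chord over $y_j'$. The number of passages before $T_*$ is bounded independently of the approximations. On the circle $I(u_j')$, the limiting height at time $T_*$ is
$$\alpha(u_j')+s(u_j')\big(T_*-\theta_j-\tau(x)\big)=z_j'-s(u_j')\tau(x).$$
Hence $\Phi_{T_*}(x)\to X_\xi(x)$ unless $X_\xi(x)\in\partial Q$. The exception forces $\tau(x)$ into a finite set of positive values, and positive level sets of $\tau$ are Lebesgue null. Multiplying $V$ by $T_*/T$ proves the claim about $X_\xi$.

**Step 4: General placements.** Let $\nu'$ be $\nu$ minus the given output. Each map $\Xi(x,\cdot)$ rotates the chords, so it preserves $\nu'$. If $\nu'\ne0$, add to the placement the product of the unused part of $\bar\mu_0$ with $\nu'/\nu'(Q)$. We obtain a placement $\bar\mu_0(dy)\,\varpi(y,dx')$ with output $\nu$, where $\varpi$ is a probability kernel on $Y$.

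Ordinary controls are dense in relaxed controls [15, Section IV.2]. That is, there are measurable maps $\xi_n:Y\to Q$ with
$$\int_Y f(y,\xi_n(y))\,dy\to\int_Y\int_Qf(y,x')\,\varpi(y,dx')\,dy\qquad\text{for all }f\in L^1(Y;C(Q)).$$
After perturbations that tend to zero in measure, the $\xi_n$ have the form treated above. The law of $(x,\xi_n(y))$ under $\mu_0$ converges weakly to $\mu_0(dx)\varpi(y,dx')$.

The map $\Xi$ is continuous wherever its value is interior to $Q$ and neither $u$ nor $u'$ is a jump of $s$. This holds almost surely for the limit law, because $\mu_0$ and $\nu$ are absolutely continuous. Therefore $X_{\xi_n\#}\mu_0\to\nu$ weakly.

Choose flow maps within $1/n$ of $X_{\xi_n}$ in $L^1(Y\times[-R,R])$. Their pushforwards also converge weakly to $\nu$. Their supports are uniformly bounded, so they converge in $W_q$. ∎

*Proof of Theorem 1.* Take $s=1$ and $\varpi(y,\cdot)=\mu_Q$. The output is $\mu_Q$ for every $\mu_0$. Neither the maps $\xi_n$ nor the flows chosen in Step 4 depend on $\mu_0$. ∎

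### 4.3. Proof of Theorem 2

The speeds are chosen with the following lemma, proved at the end of this subsection. In it, $P$ is the available mass and $D$ is the demand.

**Lemma 12.** *Let $P$ and $D$ be finite atomless measures on an interval $I$, and let $c,\eta\in(0,1)$. Suppose that $D(I)\le1$ and $P(I)\ge(1+c)D(I)$. Then $I$ can be partitioned into at most $1+\lceil1/c\rceil\lceil\log_2(1/\eta)\rceil$ intervals $S_1,S_2,\dots$, numbered so that*
$$D(S_1)\le\eta,\qquad\sum_{i\le j}D(S_i)\le\sum_{i<j}P(S_i)\quad(j\ge2).\tag{4.4}$$

Let $g=\rho_*-1/M$ on $Q$. Apply the lemma to the $u$-marginals $P$ of $\mu_0$ and $D$ of $g$, on an interval containing both supports, with $c=1/M$ and $\eta=(\varepsilon/2)^q$. For $\delta\in(0,1)$, set $s=\delta^j$ on $S_j$ and $s=1$ elsewhere.

By (4.4), for $j=2,3,\dots$ we can successively take an unused part of $\bar\mu_0$, of mass $D(S_j)$, lying over $S_1\cup\dots\cup S_{j-1}$. Couple it independently with the restriction of $g$ to $\{u'\in S_j\}$. For these packets,
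$$s(u')\tau(x)\le\delta^j\delta^{1-j}=\delta.$$
On each chord over $S_j$, the output $g_\delta$ is therefore the circular convolution of $g$ with a probability measure supported in $[-\delta,0]$. In particular, $g_\delta\to g$ in $L^1$ over these intervals as $\delta\to0$.

Let $\nu=g_\delta+1/M$ over $S_j$ for $j\ge2$. Over $S_1$, let $\nu$ be the average of $\rho_*$ along each chord. Proposition 11 gives $E_p(\mu_0,\nu)=0$ for the stated width.

The densities $\nu$ and $\rho_*$ have the same $y$-marginal, and chords have length at most $\sqrt2$ in the original coordinates. For small $\delta$,
$$W_q(\nu,\rho_*)^q\le2^{q/2}\cdot\tfrac12\|\nu-\rho_*\|_{L^1}\le2^{q/2}(\eta+o(1))<\varepsilon^q.$$
This proves the theorem. ∎

*Proof of Lemma 12.* Split $I$ into two intervals of equal $D$-mass. One of them still satisfies $P\ge(1+c)D$. Repeating this gives intervals $I=I_0\supset\dots\supset I_n$ with
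$$D(I_k)=2^{-k}D(I),\qquad(P-D)(I_k)\ge cD(I_k).$$
We stop as soon as $D(I_n)\le\eta$, and put $S_1=I_n$.

For $k=n-1,\dots,0$, split $I_k\setminus I_{k+1}$ into $\lceil1/c\rceil$ intervals of equal $D$-mass. This mass is at most $cD(I_{k+1})$. Append these intervals to the list, starting with those of nonnegative $(P-D)$-mass. Along this group the running sum of $P-D$ first increases and then decreases. It is therefore at least
$$\min\{(P-D)(I_{k+1}),(P-D)(I_k)\}\ge cD(I_{k+1}),$$
which covers the demand of the next interval of the group. This is (4.4). ∎

### 4.4. Proof of Theorem 3

Both densities are $2\Lambda$-Lipschitz in $z$. Put $r=1/(576M\Lambda)$, and set $s=1$ outside $[r,2-r]$. Let $\omega$ be the restriction of $\bar\mu_0$ to $\{0<u<r\}$. Its mass is at least $r^2/(2M)$.

The packets of $\omega$ have all lengths between $0$ and $r$. This allows us to remove the error of the preceding construction exactly. The proof of the required lemma is postponed.

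**Lemma 13.** *Let $0<h\le r$, and consider a segment of length $l=s(u')h$ in the chord over $y'$. Let $f>0$ be a Lipschitz function on this segment with $l\operatorname{Lip}(f)\le\frac12\min f$. Then $\delta_{y'}\otimes f\,dz$ is the output of a placement that consumes at most*
$$12Mh^{-2}\Big(\int f\Big)\,\omega.$$
*The placement depends measurably on the data.*

**Step 1: Short chords.** On a chord of length $\ell<r$, put $f=\rho_*-\min\rho_*+4\Lambda\ell$, where the minimum is taken over the chord. Then $4\Lambda\ell\le f\le6\Lambda\ell$, and $\rho_*-f$ is a nonnegative constant. Lemma 13 applies with $h=\ell$ and consumes at most $72M\Lambda\,\omega$. The base points of these chords form a set of measure $2r$. Integrating over them, the total consumption is at most $\omega/4$.

**Step 2: Most of the mass on the other chords.** Let $\eta=r^2/(576M)$. Over $u\in[r,2-r]$, define
$$g=\min\big\{\rho_*-1/M,\ \kappa\operatorname{dist}(z,\{\alpha(u),\beta(u)\})\big\},$$
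with $\kappa\ge2\Lambda$ so large that $\int(\rho_*-1/M-g)\le\eta$ on this region. On each chord, viewed as a circle, $g$ is $\kappa$-Lipschitz.

The mass of $g$ is at most $1-1/M$, while the mass of $\rho_0$ over $[r,2-r]$ is at least $1-Mr^2$. Apply Lemma 12 to their $u$-marginals, with $c=1/(2M)$ and with $r^2/(4M)$ as the bound on $D(S_1)$. This gives at most $CM\log(M\Lambda)$ intervals $S_j$. Set $s=\delta^j$ on $S_j$, where $\delta=\eta/(4\kappa)$.

Serve the intervals $S_j$, $j\ge2$, as in Section 4.3. Serve $S_1$ in the same way from $\omega/2$, whose packets have speed one. On each chord, the output $g_\delta$ is $\kappa$-Lipschitz, has the same integral as $g$, and satisfies $|g_\delta-g|\le\kappa\delta\le\eta$.

**Step 3: The remainder.** Over $[r,2-r]$, put
$$f=\rho_*-g_\delta-(1/M-2\eta).$$
Then $f\ge\eta$, its total integral is at most $3\eta$, and it is $2\kappa$-Lipschitz on chords.

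Each of these chords has crossing time at least $r$. Divide it into equal segments with crossing time $h\in[r/2,r]$. Their length is at most $\delta$, and $2\kappa\delta=\eta/2$, so Lemma 13 applies to $f$ on each segment. Summing over the segments and integrating over $y'$, the consumption is at most
$$12M\cdot4r^{-2}\cdot3\eta\;\omega=\omega/4.$$

The three steps together consume at most $\bar\mu_0$. The difference between $\rho_*$ and their output is nonnegative and constant on chords. Proposition 11 completes the proof. ∎

*Proof of Lemma 13.* Parametrize the segment by time, so that it becomes $[0,h]$, and rescale $f$ as a density. The hypothesis becomes $h\operatorname{Lip}(f)\le\frac12\min f$. For $0\le t\le u\le h$, set
$$a(u,t)=\int_{[0,1]^{d-2}}\rho_0\big((u,\hat y),t\big)\,d\hat y.$$
This function is Lipschitz, with $a\ge1/M$ and $|\partial_ta|\le2\Lambda$.

Take the packets of $w(u)\,\omega$ with $u<h$, and align their left ends at $0$. The output has density
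$$k(t)=\int_t^hw(u)\,a(u,t)\,du.\tag{4.5}$$
We claim that every Lipschitz $k$ with $k(h)=0$ and $b/2\le-k'\le2b$, for some $b>0$, arises in this way with $0\le w\le3Mb$.

With $v(u)=w(u)a(u,u)$, equation (4.5) is equivalent to the Volterra equation
$$v(t)=-k'(t)+\int_t^hv(u)\,\frac{\partial_ta(u,t)}{a(u,u)}\,du.$$
The integral operator has norm at most $2M\Lambda r\le1/8$ on $L^\infty(0,h)$. Hence there is a unique solution. It satisfies $\|v\|_\infty\le16b/7$ and $v\ge b/2-2b/7>0$, which proves the claim.

Aligning the right ends at $h$ instead replaces $a(u,t)$ by $a(u,u-t)$ and reflects the interval. It produces every Lipschitz $k$ with $k(0)=0$ and $b/2\le k'\le2b$, with the same bound on $w$.

Now take $b=f(0)/h$ and write
$$f(t)=b(h-t)+\big(f(t)-b(h-t)\big).$$
Since $|f'|\le b/2$, the two terms are of the two types just constructed. The consumption is at most $6Mb\,\omega$, and $b\le2h^{-2}\int f$. Measurability follows from the Neumann series for $v$. ∎

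### 4.5. Proofs of Theorem 4 and Corollary 5

Here the constants $c$ and $C$ depend on $d$, and we return to the original coordinates. Put $r=1/n$ and $\lambda=2\pi n^4$. Since $W_1\le W_q$, there is a field $V$ of width $p$ such that $\mu=\Phi_{T\#}\mu_Q$ satisfies $W_1(\mu,\rho_n)\le r^5$. We may assume that $2p+1<n-1$, since otherwise the conclusion is immediate.

Divide $Q$ into cubes of side $r$. Call a cube $B$ *good* if its concentric triple $3B$ lies in $Q$ and meets none of the hyperplanes $a_i\cdot x+b_i=0$ with $a_i\ne0$. The other cubes have total volume at most $C(p+1)r$.

For a good cube, $V(x)=H_B\binom x1$ on $3B$, where $H_B$ is the sum of a subset of the $p$ matrices $w_i(a_i^\top,b_i)$. Let $N(v)$ be the total volume of the good cubes with $\|H_B\|>v$.

**Step 1: Short times.** Fix $v>0$, and let $t_0=cr/v$ with $c$ small. If $B$ is good and $\|H_B\|\le v$, the trajectories from $B$ stay in $3B$ for $|t|\le t_0$. The density of $\Phi_{t\#}\mu_Q$ on $B$ is then $1+O(r)$. Since $\Phi_t$ commutes with the homeomorphism $\Phi_T$,
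$$\|\Phi_{t\#}\mu-\mu\|_{L^1}=\|\Phi_{t\#}\mu_Q-\mu_Q\|_{L^1}\le C\big(N(v)+(p+1)r\big)\tag{4.6}$$
for $|t|\le t_0$.

**Step 2: An oscillating test function.** Consider the good cubes with $rv<\|H_B\|\le v$. On each of them, some component satisfies $\max_B|V^{(k_B)}|\ge cr\|H_B\|$. Its absolute value is at least half of this maximum on the subcube of side $r/4$ at a maximizing vertex. Choose a smooth cutoff $\chi_B$ supported in that subcube, with
$$0\le\chi_B\le1,\qquad\int\chi_B\ge cr^d,\qquad|\nabla\chi_B|\le C/r,$$
and put
$$\psi(x)=\sum_B\chi_B(x)\sin(\lambda x^{(k_B)}).$$
Integration by parts gives $\int\psi\rho_n\ge c(N(rv)-N(v))-C/(\lambda r)$. Since $\operatorname{Lip}(\psi)\le C\lambda$, it follows that
$$\int\psi\,d\mu\ge c\big(N(rv)-N(v)\big)-Cr.\tag{4.7}$$

On the other hand, $\psi$ has a small average along every trajectory. A trajectory that meets one of these cubes $B$ during $[0,t_0]$ stays in $3B$, so it meets at most $5^d$ of them. Along it, with $k=k_B$,
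$$\Big|\frac{\chi_B}{V^{(k)}}\Big|\le\frac C{r\|H_B\|},\qquad\Big|\frac d{dt}\frac{\chi_B}{V^{(k)}}\Big|\le\frac C{r^2}.$$
Write $\sin(\lambda x^{(k)})=-(\lambda V^{(k)})^{-1}\frac d{dt}\cos(\lambda x^{(k)})$ and integrate by parts in time. Because $t_0\|H_B\|\ge cr^2$,
$$\sup_x\Big|\frac1{t_0}\int_0^{t_0}\psi(\Phi_t(x))\,dt\Big|\le\frac C{\lambda r^3}\le Cr.$$
Together with (4.6) and (4.7), this yields
$$N(rv)+(p+1)r\le C\big(N(v)+(p+1)r\big).\tag{4.8}$$

The good cubes with $H_B=0$ are fixed pointwise by the flow, so $\mu=\mu_Q$ on them. The same test function, built on these cubes with $k_B=1$, shows that their total volume is at most $Cr$.

**Step 3: There are few speed scales.** Let $v_1$ be the largest nonzero value of $\|H_B\|$, if there is one. Let $v_{j+1}$ be the largest nonzero value not exceeding $rv_j$. We claim that this sequence has at most $2p$ terms. The argument is a variant of Goemans' bound on geometric sequences of subset sums; see [16].

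Suppose that there are $J=2p+1$ terms, with corresponding matrices $H_1,\dots,H_J$. Consider the sums $\sum_jh_jH_j$ with $h\in\{0,\dots,J\}^J$. Each is a combination of $p$ fixed matrices with coefficients in $\{0,\dots,J^2\}$. Since $(J+1)^J>(J^2+1)^p$, two of these sums coincide.

We obtain a nontrivial integer relation $\sum_jh_jH_j=0$ with $|h_j|\le J$. Its first nonzero term gives $v_j\le Jv_j/(n-1)$, contradicting $J<n-1$.

Now $N(v_1)=0$ and $N(v_{j+1})=N(rv_j)$. For the last term, $N(rv_j)=N(0)$. Iterating (4.8) and adding the volume of the remaining cubes gives
$$1\le C^{2p+1}(p+1)/n.$$
Hence $p\ge c_d\log n$. ∎

*Proof of Corollary 5.* Theorems 2 and 3 give the upper bound. For the lower bound, take $n=\lfloor(\min\{\Lambda,1/\varepsilon\}/\pi)^{1/5}\rfloor$. If $n\ge2$, then $\rho_n\in\mathcal D(M,\Lambda)$ and $\varepsilon\le n^{-5}$, so Theorem 4 applies. Otherwise use $p_*\ge1$. ∎

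### 4.6. Proofs of Propositions 6 and 7

Let $V_n$ be fields of a fixed width $p$, with flows $\Phi^n$. Along a subsequence, the normalized nonzero vectors $(a_i,b_i)$ converge. The limiting hyperplanes divide $\operatorname{int}Q$ into finitely many open cells. On any compact subset of a cell $\Omega$, for large $n$, the field $V_n$ equals the affine field $H_{n,\Omega}$ formed by the neurons whose limits are active on $\Omega$.

Put $v_n=\max_\Omega\|H_{n,\Omega}\|$. If $v_n=0$ along a subsequence, the flows converge to the identity almost everywhere in $Q$. This is excluded in both arguments below. We may therefore assume that, on some cell $\Omega$,
$$V_n/v_n\to H\quad\text{locally in }C^1,\qquad H\ne0\text{ affine}.\tag{4.9}$$

*Proof of Proposition 6.* The bounds follow from $\sum_jj2^{-j}=2$. For every $\theta<1$, the series converges in $C^\theta$.

Suppose that $\mu_n=\Phi^n_{T\#}\mu_Q\to\rho_*$. The argument for (4.6), applied at distance more than $Ct$ from the boundaries of the cells, gives
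$$\limsup_n\|\Phi^n_{t/v_n\#}\mu_n-\mu_n\|_{L^1}\le Ct$$
for small $t>0$, where $C$ now depends on $d$ and $p$. Test this against $\psi\in C_c^\infty(\Omega)$, let $n\to\infty$ using (4.9), divide by $t$, and let $t\to0$. We obtain
$$\Big|\int(H\cdot\nabla\psi)\,\rho_*\Big|\le C\|\psi\|_\infty.$$
Choose $k$ and $\chi\in C_c^\infty(\Omega)$ with $\int\chi H^{(k)}\ne0$, and take $\psi=\chi\cos(2^{j+1}\pi x^{(k)})$. The integral equals
$$-\frac{\pi j}{4d}\int\chi H^{(k)}+O(1),$$
because all nonresonant terms have frequency at least $2^j\pi$ and the coefficients of $\rho_*$ are summable. Letting $j\to\infty$ gives a contradiction. ∎

*Proof of Proposition 7.* Suppose that such a sequence exists. By (4.9), some segment $\Sigma\subset\Omega$ is uniformly transversal to $V_n/v_n$ for large $n$. Take four small discs $D_1,\dots,D_4$ centered on $\Sigma$, in this order. Every orbit that visits $D_i$ crosses $\Sigma$ near $D_i$ during that visit.

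Apply the hypothesis to the uniform measures on $D_2$ and $D_4$. For large $n$, one orbit goes from $D_2$ to $D_3$ and another goes from $D_4$ to $D_1$.

The successive crossings of a transversal by a planar orbit are monotone. So the first orbit has consecutive crossings $e<e'$ lying between $D_1$ and $D_4$. The arc joining them, together with $[e,e']$, is a Jordan curve. As in the proof of the Poincaré–Bendixson theorem, the part of $\Sigma$ beyond $e'$ lies in a forward invariant component of its complement. The part before $e$ lies in the other component. This excludes the second orbit. ∎
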